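# Time-varying delay margins of periodic event-triggered consensus under directed topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic event-triggered consensus algorithm of Liu, Ji and Zhang tolerates a common constant delay up to a network-independent fraction of the sampling period $h$. It is shown that this property cannot be extended to delays that vary with time and from agent to agent. For every admissible gain and threshold, there are undirected graphs with arbitrarily small spectral gap $\lambda$ on which delays of size $O(h\sqrt\lambda)$ cause exponential divergence. Conversely, delays below a parameter-dependent multiple of $h\sqrt\lambda$ preserve consensus on every digraph with a spanning tree. For a fixed admissible threshold and gains ranging over an interval $[\delta/2,\delta]$, the worst delay margin of $n$ agents is $hn^{-(1/2+o(1))n}$ under topologies with a spanning tree, and $hn^{-(1/4+o(1))n}$ under strongly connected topologies. One delayed agent suffices in the first case and two in the second. Replacing the root mean square in the threshold by the mean absolute value restores a network-independent margin. An exact numerical example is given.

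## 1. Introduction

Consensus is a basic task in the cooperative control of multi-agent systems. When agents share a digital network, their messages are costly and arrive late by uncertain amounts. A consensus algorithm should therefore communicate sparingly and tolerate delay, preferably under conditions that each agent can check by itself.

Event-triggered control addresses the first requirement; see the survey [5]. In [2], Dimarogonas et al. designed distributed events for first-order agents. In [3], the events were checked only at periodic instants. Nowzari and Cortés [4] introduced a threshold proportional to the root mean square of the disagreements with the neighbors, for balanced digraphs. Asynchronous periodic detectors were studied in [6]. In [1], Liu, Ji and Zhang combined the threshold of [4] with normalized gains. They obtained consensus under any topology with a spanning tree, for any sampling period $h$, and for a common constant delay below $\beta h$, where $\beta$ depends only on the agents' own parameters. They stressed that no spectral information is needed, and they left time-varying delays as future work. Sufficient conditions for non-constant delays under other event-triggered schemes are given in [7,8,9]. Linear averaging is known to survive all bounded delays in the neighbors' states [10,11]. In [12], arbitrarily small delays were shown to destroy agreement on periodic trajectories in linear networks, although agreement on a constant is robust. We know of no earlier result showing that the delay tolerance of the threshold of [1,4] must depend on the connectivity of the network.

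In this paper we determine how far the delay result of [1] extends to time-varying delays that may differ between agents.

- First, there is no network-independent margin. For every admissible common gain and threshold, delays of size $O(h\sqrt\lambda)$ cause divergence on a family of undirected graphs whose spectral gaps $\lambda$ tend to zero (Theorem 1). A sufficient condition of the same order holds under every topology with a spanning tree (Theorems 4 and 5).
- Second, let the threshold parameter $\sigma$ be fixed and let the gains range over an interval satisfying Assumption 1 below. Then the worst margin of $n$ agents is $hn^{-(1/2+o(1))n}$, and it is $hn^{-(1/4+o(1))n}$ for strongly connected topologies (Corollary 1). It already tends to zero exponentially for in-degrees of about $32/\sigma$ (Theorem 3).
- Third, a threshold based on the mean absolute disagreement has a positive margin under every topology with a spanning tree. The margin depends only on the agents' parameters (Theorem 6).

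The counterexamples are exact solutions, and they share one mechanism. An agent with one dissenting neighbor among $d$ feels a pull of order $1/d$, but its threshold is of order $1/\sqrt d$. Its broadcast state can oscillate with the larger amplitude. Delaying every second control update by $\varepsilon h$ turns this oscillation into a drift of order $\varepsilon/\sqrt d$, which can overcome the pull. Along a directed chain the advantage is multiplied by about $\sqrt d$ at every agent.

*Notations:* $\mathcal I_n=\{1,\dots,n\}$, and $\mathbf 1$ is the vector of ones. For a signal $x$, we write $x[k]=x(kh)$.

## 2. Preliminaries

Let $G$ be an unweighted digraph on $\mathcal I_n$, $n\ge2$, with no loops and with a spanning tree. Agent $i$ receives information from its $d_i$ neighbors, and directed paths follow the flow of information. Put $p_{ij}=1/d_i$ if $j$ is a neighbor of $i$, and $p_{ii}=1$ if $d_i=0$. All other entries of the stochastic matrix $P=[p_{ij}]$ are zero. For $y\in\mathbb R^n$, define

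$$f_i(y)=\sum_jp_{ij}(y_j-y_i),\qquad s_i(y)=\Big(\sum_jp_{ij}(y_j-y_i)^2\Big)^{1/2}.$$

For a strongly connected component $S$, let $P_S$ be the corresponding principal submatrix of $P$. Let $\xi$ be its positive left Perron vector with sum one, and write $\|y\|^2=\sum_{i\in S}\xi_iy_i^2$. Exactly one component, the *root component*, has no neighbors outside itself. If it is a single agent, put $\lambda_S=1$. Otherwise let $\lambda_S$ be the largest number such that

$$\tfrac12\sum_{i\in S}\xi_is_i(y)^2\ge\lambda_S\min_c\|y-c\mathbf 1\|^2\quad\text{for all }y .$$

Stationarity of $\xi$ gives $\lambda_S\le2$. For every other component, let $1-\lambda_S$ be the spectral radius of $P_S$. The *spectral gap* of $G$ is $\lambda=\min_S\lambda_S$. For an undirected graph it is the second smallest eigenvalue of $I-P$.

The following estimate is a standard conductance argument.

**Lemma 1.** *Let $d=\max_id_i$. Then $\lambda\ge n^{-2}d^{-n}$. If $G$ is strongly connected, then $\lambda\ge n^{-2}d^{-n/2}$.*

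**Proof.** Let $S$ be a non-root component. From each of its agents, a chain of at most $n$ neighbors leaves $S$. So the row sums of $P_S^n$ are at most $1-d^{-n}$, and $1-n\lambda_S\le(1-\lambda_S)^n\le1-d^{-n}$.

Now let $S$ be a root component with at least two agents. For a nonempty proper subset $U\subset S$, put $F(U)=\sum_{i\in U,j\notin U}\xi_ip_{ij}$. Stationarity gives $F(U)=F(S\setminus U)$, and also $\xi_j\ge\xi_i/d$ whenever $j$ is a neighbor of $i$. Take the side of the cut with at most $n/2$ agents, and follow a shortest chain of neighbors from its heaviest agent to the other side. This gives
$$F(U)\ge n^{-1}d^{-n/2}\,\xi(U)\,\xi(S\setminus U).$$
Write $y$ as a constant plus $\sum_lg_l\mathbf 1_{U_l}$, with $g_l\ge0$ and fewer than $n$ nested level sets $U_l$. Then
$$\min_c\|y-c\mathbf 1\|^2\le n\sum_lg_l^2\xi(U_l)\xi(S\setminus U_l)\le n^2d^{n/2}\sum_lg_l^2F(U_l)\le\tfrac12n^2d^{n/2}\sum_{i\in S}\xi_is_i(y)^2 .\qquad\square$$

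The agents obey

$$\dot x_i(t)=\frac{\delta_i}{h}\sum_jp_{ij}\big[\hat x_j(t-\tau_{ij}(t))-\hat x_i(t-\tau_{ij}(t))\big],\tag{1}$$

where a bracket with negative time argument is zero. The delays $\tau_{ij}$ are measurable with values in $[0,\varepsilon h]$, where $\varepsilon<1$. The broadcast state $\hat x_i$ is constant on each interval $[kh,(k+1)h)$, and $\hat x[0]=x[0]$. At time $kh$, $k\ge1$, agent $i$ has an event and sets $\hat x_i[k]=x_i[k]$ if

$$|x_i[k]-\hat x_i[k-1]|>\rho_i\,s_i(\hat x[k-1]),\qquad\rho_i=\tfrac12\sqrt{\sigma_i}.\tag{2}$$

Otherwise $\hat x_i[k]=\hat x_i[k-1]$. The parameters are always assumed to be *admissible*:

$$0<\delta_i<\tfrac12,\qquad0<\sigma_i<1-2\delta_i.\tag{3}$$

If all delays equal one constant $\tau$, this is exactly the algorithm of [1]. Theorems 1–4 there give consensus for $\tau<\beta h$, where $\beta=\min_i\min\{1,(1-2\delta_i-\sigma_i)/(4\delta_i)\}$.

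The *margin* $\varepsilon^*$ is the supremum of those $\varepsilon<1$ for which all states converge to a common limit, for every initial state and all delays in $[0,\varepsilon h]$. We say that given delays *destabilize* the system if, for some initial state, $\max_ix_i-\min_ix_i$ grows exponentially along an arithmetic sequence of times.

Put $z_{ij}[k]=\hat x_j[k]-\hat x_i[k]$ and $s_i[k]=s_i(\hat x[k])$, both zero for $k=-1$. Integrating (1) gives

$$x_i[k+1]=x_i[k]+\delta_i\sum_jp_{ij}\big((1-\theta_{ij}[k])z_{ij}[k]+\theta_{ij}[k]z_{ij}[k-1]\big).\tag{4}$$

Here $\theta_{ij}[k]\in[0,\varepsilon]$ is the fraction of $[kh,(k+1)h)$ on which $t-\tau_{ij}(t)<kh$. Moreover,

$$|x_i[k]-\hat x_i[k]|\le\rho_is_i[k-1],\qquad|x_i(t)-x_i[k]|\le\delta_i(s_i[k]+s_i[k-1])\tag{5}$$

for $kh\le t\le(k+1)h$.

## 3. Systems with destabilizing time-varying delay

In all the counterexamples, events occur simultaneously once every $N$ periods. The next lemma reduces the search for such solutions to algebra.

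**Lemma 2.** *Let $N\ge2$ be an integer, $\mu>1$, $X,Y\in\mathbb R^n$ with $X$ not constant, and $\eta_i\in[0,1)$. Suppose that for every $i$:*

*(a) $Y_i-X_i=N\delta_if_i(X)$ and $\mu X_i-Y_i=(N-\eta_i)\delta_if_i(Y)$;*

*(b) $f_i(X)f_i(Y)<0$ if $\eta_i>0$;*

*(c) either $s_i(X)=s_i(Y)=0$, or both $\dfrac{\rho_is_i(X)}{|Y_i-X_i|}$ and $\dfrac{\rho_is_i(Y)}{|\mu X_i-Y_i|}$ lie in $(1-\frac1N,1)$.*

*Then the system is destabilized by $2Nh$-periodic delays $\tau_{ij}=\tau_i\le\eta_ih$, each taking at most two values.*

**Proof.** Put $\theta_i=\eta_if_i(Y)/(f_i(Y)-f_i(X))\in[0,\eta_i]$, with $\theta_i=0$ if $\eta_i=0$. Let $\tau_i=0$ on $[0,Nh)$ and $\tau_i=\theta_ih$ on $[Nh,2Nh)$, and extend periodically. Start from $x[0]=X$. An agent with $s_i(X)=s_i(Y)=0$ has $X_i=Y_i=\mu X_i$ by (a), and it stays there without events. Consider the other agents.

Until the first event, the error of agent $i$ after $j$ periods is $j\delta_if_i(X)$, and its threshold is $\rho_is_i(X)$. By (a) and (c), all these agents have their first event at $j=N$. Hence $x[N]=\hat x[N]=Y$.

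After $j\ge1$ further periods without an event, the error is
$$\delta_i\big((j-\theta_i)f_i(Y)+\theta_if_i(X)\big)=(j-\eta_i)\delta_if_i(Y).$$
For $j\le N-1$ we have $0<j-\eta_i\le(1-\frac1N)(N-\eta_i)$. So the next events again occur together at $j=N$, and $x[2N]=\hat x[2N]=\mu X$.

The delays now vanish for $N$ periods, so the earlier history has no effect. Since (1) and (2) are homogeneous, $x[2lN]=\mu^lX$ for all $l$. $\square$

### 3.1 Systems under an undirected topology

**Theorem 1.** *Let all agents use the same admissible pair $(\delta,\sigma)$. For every sufficiently large even $d$, there is a connected undirected $d$-regular graph with fewer than $4d$ agents and $\lambda=2/d$ on which the system is destabilized by periodic delays of at most $18h/(\delta\sqrt{\sigma d})$. In particular,*
$$\varepsilon^*\le\frac{13}{\delta}\sqrt{\frac{\lambda}{\sigma}} .$$

**Proof.** Put
$$N=\lfloor1/\delta\rfloor+1\ge3,\qquad g=N\delta\in(1,\tfrac32),\qquad c=4g/\sqrt\sigma,$$
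and define $m$ by $m+1=\lceil(d+c\sqrt d/2)/g\rceil$. All limits below are for $d\to\infty$. Since $m/d\to1/g\in(\frac23,1)$, we have $0\le d-m-1<m$ for large $d$. The product $m(d-m-1)$ is even, so there is a $(d-m-1)$-regular graph $H$ on $\mathcal I_m$.

The agents are the triples $(\alpha,\alpha',v)$ with $\alpha,\alpha'=\pm1$ and $v\in\mathcal I_m$. Join $(\alpha,\alpha',v)$ to

- $(\alpha,-\alpha',w)$ for every $w$;
- $(\alpha,\alpha',w)$ for every neighbor $w$ of $v$ in $H$;
- $(-\alpha,\alpha',v)$.

This graph is $d$-regular. It is the Cartesian product of a single edge with a graph that contains $K_{m,m}$ as a spanning subgraph. Its Laplacian therefore has second eigenvalue $2$, and $\lambda=2/d$.

The vectors $\phi=\alpha$ and $\psi=\alpha\alpha'$ are eigenvectors of $I-P$, with eigenvalues $\lambda$ and $\nu=2(m+1)/d$. Put
$$b=1-g\lambda,\qquad\omega=g\nu-1=1+c/\sqrt d+O(1/d).$$
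Define $r_0>0$ by
$$\frac\sigma4\Big(\frac1g+\frac1{r_0^2}\Big)=\Big(1-\frac1{2N}\Big)^2 .\tag{6}$$
This is possible because $\sigma<1<g$, and it gives $r_0>\sqrt\sigma/2$. With $r=r_0/\sqrt d$, take
$$X=\phi-r\psi,\qquad Y=b\phi+\omega r\psi,\qquad\mu=\frac{b^2+\omega^2r}{1+r}.$$
We have $d(\omega^2-1)r\to2cr_0>4g$ and $d(1-b^2)\to4g$. Hence $\mu>1$ for large $d$, and $\mu=1+O(1/d)$.

A direct calculation gives $Y-X=gf(X)$ and
$$\mu X-Y-gf(Y)=F(\phi+\psi),\qquad F=\frac{r(\omega^2-b^2)}{1+r}>0 .$$
Also $f(Y)=-\lambda b\phi-\nu\omega r\psi$. So (a) holds with $\eta_i=0$ when $\alpha'=-1$, and with
$$\eta_i=\eta=\frac{2F}{\delta(\lambda b+\nu\omega r)}\quad\text{when }\alpha'=1 .$$
Here $\sqrt d\,\eta\to2cg/\delta=8g^2/(\delta\sqrt\sigma)<18/(\delta\sqrt\sigma)$.

Condition (b) holds because $\sqrt df_i(X)$ and $-\sqrt df_i(Y)$ both tend to $2r_0\psi_i/g$. Finally, $\sqrt d\,|Y_i-X_i|$ and $\sqrt d\,|\mu X_i-Y_i|$ tend to $2r_0$, while $d\,s_i(X)^2$ and $d\,s_i(Y)^2$ tend to $4(r_0^2/g+1)$. By (6), both ratios in (c) tend to $1-1/(2N)$. Lemma 2 applies. $\square$

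### 3.2 Systems under a topology with a spanning tree

On digraphs we first build a periodic solution and then perturb it into a growing one. We allow the gains to be chosen in an interval.

**Assumption 1.** There is an integer $N$ with $0<\underline\delta<2/N<\bar\delta<1/2$. All gains lie in $[\underline\delta,\bar\delta]$, and $\sigma_i=\sigma\in(0,1-2\bar\delta)$ for all $i$.

Every interval $[\delta/2,\delta]$ with $0<\delta<1/2$ contains such a number $2/N$ in its interior. Put
$$T=\frac{2(2-1/N)}{\sqrt\sigma},\qquad\text{so that}\quad3<T<4/\sqrt\sigma .$$

**Lemma 3.** *Let $\phi,\psi\in\mathbb R^n$, $\tilde\phi=(I-P)\phi$ and $\tilde\psi=(I-P)\psi$. Let $Z$ be a possibly empty set of agents that contains the neighbors of its members, with $\phi=\psi=0$ on $Z$. Let $J$ be a nonempty set disjoint from $Z$. Suppose that every $i\notin Z$ can be reached from $J$ by a directed path and satisfies:*

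*(i) $\tilde\psi_i\psi_i>0$; moreover $\tilde\phi_i=0$ if $i\notin J$, and $0<\tilde\phi_i/\tilde\psi_i<1/(2N)$ if $i\in J$;*

*(ii) $\left|\dfrac{s_i(\phi\pm\psi)}{T|\psi_i|}-1\right|<\dfrac1{2N-1}$ for both signs.*

*Then there are gains, arbitrarily close to $\delta_i^0=2\psi_i/(N(\tilde\psi_i-\tilde\phi_i))$ for $i\notin Z$ and arbitrary on $Z$, for which the system is destabilized by periodic delays. These delays vanish outside $J$ and are at most $2Nh\max_{i\in J}\tilde\phi_i/\tilde\psi_i$.*

**Proof.** Let $U$ be the complement of $J\cup Z$. For $\zeta$ near $1$ and $i\in U$, put $N\delta_i=(1+\zeta)\psi_i/\tilde\psi_i$. Define $\phi^\zeta$ by $\phi^\zeta=\phi$ on $J\cup Z$ and
$$(\zeta-1)\phi_i^\zeta=N\delta_if_i(\phi^\zeta),\qquad i\in U .$$
At $\zeta=1$ this linear system is nonsingular, because every agent of $U$ is reachable from $J$. Its solution is then $\phi$, by (i). So $\phi^\zeta$ exists and is continuous near $\zeta=1$.

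Take $X=\phi^\zeta-\psi$, $Y=\zeta(\phi^\zeta+\psi)$ and $\mu=\zeta^2$. Condition (a) of Lemma 2 holds on $U\cup Z$ with $\eta_i=0$. For $i\in J$, define $\delta_i$ and $\eta_i$ by the two equations in (a).

At $\zeta=1$ we have $f(X)=\tilde\psi-\tilde\phi$ and $f(Y)=-\tilde\psi-\tilde\phi$. Thus (b) holds, $\delta_i=\delta_i^0$, and for $i\in J$,
$$0<\eta_i=\frac{2N\tilde\phi_i}{\tilde\psi_i+\tilde\phi_i}<\frac{2N\tilde\phi_i}{\tilde\psi_i}<1 .$$
Outside $Z$, condition (c) at $\zeta=1$ is exactly (ii), and it shows that $X$ is not constant. These strict inequalities persist for $\zeta$ slightly larger than $1$, where Lemma 2 applies. $\square$

**Theorem 2.** *Fix the constants of Assumption 1. There is $d_0$ such that, for every odd $d\ge d_0$ and every $K\ge2$, there exist*

*(i) a digraph with a spanning tree and $K+d+2$ agents, and*

*(ii) a strongly connected digraph with $2(K+d+1)$ agents,*

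*both of maximal in-degree $d$, with the following property. For suitable gains in $[\underline\delta,\bar\delta]$, the system is destabilized by periodic delays of at most*
$$4Nh\Big(\frac{16}{\sigma d}\Big)^{K/2}.$$
*Only one agent is delayed in (i), and only two in (ii).*

**Proof.** (i) Take a root $w_0$ with no neighbors, agents $w_1,\dots,w_K$, and two groups $B_+$ and $B_-$ of $(d+1)/2$ agents each. Every agent except $w_0$ has $(d-1)/2$ neighbors in each group. Its one remaining neighbor, called its *predecessor*, is $w_{k-1}$ for $w_k$ and is $w_K$ for the members of the groups.

Put $p=1/d$, $r=\sqrt{p/(T^2-1)}$ and $r'=\sqrt{p/(T^2-2)}$. Define $\phi$ and $\psi$ as follows.

| agent | $w_0$ | $w_k$, $1\le k<K$ | $w_K$ | member of $B_\pm$ |
|---|---|---|---|---|
| $\phi$ | $0$ | $1-p^k$ | $1$ | $1$ |
| $\psi$ | $0$ | $r^k$ | $r^K$ | $\pm r'r^K$ |

Take $Z=\{w_0\}$ and $J=\{w_K\}$. Every agent outside $Z$ is reachable from $w_K$ through the groups. The vector $\tilde\phi$ equals $p^K$ at $w_K$ and vanishes elsewhere. The ratio $\tilde\psi_i/\psi_i$ equals $1$ at $w_1$, equals $1-p/r$ at $w_2,\dots,w_K$, and equals $1\mp p/r'$ on $B_\pm$.

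Each of $r$, $r'$, $p/r$ and $p/r'$ is $O(d^{-1/2})$. Hence the $o(1)$ terms below tend to zero as $d\to\infty$, uniformly in $k$ and $K$.

In either vector $\phi\pm\psi$, the value at $w_k$ differs in absolute value from that at its predecessor by $r^{k-1}(1+o(1))$. It differs from the values in the groups by $r^k(1+o(1))$. Therefore, at $w_k$,
$$s_i^2/\psi_i^2=p/r^2+1+o(1)=T^2+o(1).$$
A member of a group differs from $w_K$ by $r^K(1+o(1))$, from its own group by $0$, and from the other group by $2r'r^K$. For such an agent,
$$s_i^2/\psi_i^2=p/r'^2+2+o(1)=T^2+o(1).$$

Finally, $p/r<4/\sqrt{\sigma d}$. So at $w_K$, for large $d$,
$$0<\frac{\tilde\phi_i}{\tilde\psi_i}=\frac{(p/r)^K}{1-p/r}\le2\Big(\frac{16}{\sigma d}\Big)^{K/2}.$$
All hypotheses of Lemma 3 hold for large $d$, and $\delta_i^0=2/N+o(1)$ lies in $(\underline\delta,\bar\delta)$. This proves (i).

(ii) Take two copies of this digraph and delete their roots. Make each copy of $w_1$ the predecessor of the other. The result is strongly connected. On the first copy use $\phi-\frac{1-p}2\mathbf 1$ and $\psi$, and on the second use their negatives.

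The predecessor of $w_1$ in the first copy now has $\phi$-value $-(1-p)/2$, which is the shifted value of the deleted root. So $\tilde\phi$ is unchanged on this copy. The predecessor has $\psi$-value $-r$ instead of $0$. Hence $\tilde\psi_i/\psi_i=1+p$ at $w_1$, and all the estimates above remain valid. They hold on the second copy by symmetry. Apply Lemma 3 with $Z$ empty and with $J$ consisting of the two copies of $w_K$. $\square$

Doubling the chain cancels the error terms, and this gives an explicit degree.

**Theorem 3.** *Fix the constants of Assumption 1, and let $d\ge32/\sigma$ be even. There is $q<1$ such that, for every large $K$, some digraph with a spanning tree, $2K+d+2$ agents and maximal in-degree $d$ has the following property. For suitable gains in $[\underline\delta,\bar\delta]$, a periodic delay of at most $5Nhq^K$ at one agent destabilizes the system.*

**Proof.** Take pairs $w_k^+,w_k^-$ for $0\le k\le K$, and groups $B_\pm$ of $d/2$ agents each. Each of $w_0^\pm$ has the other as its only neighbor. Every other agent has $d/2-1$ neighbors in each group. In addition, $w_k^\pm$ has both $w_{k-1}^+$ and $w_{k-1}^-$ as neighbors, and the members of the groups have both $w_K^+$ and $w_K^-$.

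Put $p=2/d$. Let $\phi$ equal $1-p^k$ at $w_k^\pm$ for $k<K$, equal $1\pm p^K$ at $w_K^\pm$, and equal $1$ on the groups. Let $\psi$ equal $\pm y_k$ at $w_k^\pm$ and $\pm y_{K+1}$ on $B_\pm$, where $y_0=0$ and the other $y_k$ are positive. Then $\tilde\psi=\psi$. The vector $\tilde\phi$ equals $2p^K$ at $w_K^+$ and vanishes elsewhere. Take $Z=\{w_0^+,w_0^-\}$ and $J=\{w_K^+\}$. Every agent outside $Z$ is reachable from $J$.

The quantity $s_i^2$ is $f_i^2$ plus the variance of the neighbors' values. So at the vectors $\phi\pm\psi$,

$$s_i^2=\begin{cases}y_k^2+py_{k-1}^2+(1-p)(y_{K+1}^2+p^{2k-1}),&i\in\{w_k^+,w_k^-\},\ 1\le k\le K,\\[2pt] y_{K+1}^2+p(y_K\pm p^K)^2+(1-p)y_{K+1}^2,&i\in B_+\cup B_-,\end{cases}\tag{7}$$

except that at $w_K^+$ the first term is $(y_K\pm2p^K)^2$.

Choose the $y_k$ to solve
$$(T^2-1)y_k^2=py_{k-1}^2+(1-p)(y_{K+1}^2+p^{2k-1}),\qquad1\le k\le K,$$
$$(T^2-1)y_{K+1}^2=py_K^2+(1-p)y_{K+1}^2 .$$
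Since $T^2-1>1$, these equations define a contraction of the nonnegative orthant in the unknowns $y_k^2$, in the maximum norm. Its fixed point is positive, and $y_K^2\ge(1-p)\big(p/(T^2-1)\big)^K$. Hence
$$\frac{p^K}{y_K}\le\frac{q^K}{\sqrt{1-p}},\qquad q=\sqrt{p(T^2-1)}<\sqrt{\frac{32}{\sigma d}}\le1 .$$

By (7), $s_i^2/\psi_i^2=T^2+O(q^K)$ at every agent outside $Z$. Also $\delta_i^0=2/N+O(q^K)$. Lemma 3 applies for large $K$. It gives a delay of at most $4Nhp^K/y_K\le5Nhq^K$, because $p\le1/16$. $\square$

**Remark 1.** These theorems do not contradict [1], where the delay is common and constant. They also say nothing about a time-varying delay that is common to all agents. In Theorems 2 and 3 the gains are tuned and the divergence can be very slow. Theorem 1 needs no tuning of the gains.

## 4. Systems with admissible time-varying delay

We now show that the orders found in Theorems 1 and 2 are sharp. The weighted quadratic function and the induction over components are taken from [1], which builds on [4]. The additional task is to control the drift of the weighted average, which is no longer conserved.

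Put $\gamma_i=1-\delta_i-\sqrt{\sigma_i}$ and $\gamma=\min_i\gamma_i$. These numbers are positive by (3), since $1-2\delta_i<(1-\delta_i)^2$. The condition on the delays is

$$\varepsilon\le\frac\gamma{20}\sqrt{\lambda\,\delta_{\min}/\delta_{\max}} ,\tag{8}$$

where $\delta_{\min}$ and $\delta_{\max}$ are the smallest and largest gains.

### 4.1 Systems under a strongly connected topology

**Theorem 4.** *If $G$ is strongly connected and (8) holds, then all states converge exponentially to a common limit, for all delays in $[0,\varepsilon h]$.*

**Proof.** Put $Q_i^2=s_i[k]^2+s_i[k-1]^2$, and write $f_i=f_i(\hat x[k])$. By (4),
$$x_i[k+1]=x_i[k]+\delta_i(f_i+v_i),\qquad|f_i|\le s_i[k],\quad|v_i|\le\sqrt2\,\varepsilon Q_i .$$
For any constant $c$, the increment of $(x_i-c)^2/\delta_i$ is
$$2(\hat x_i-c)f_i+2(x_i-\hat x_i)f_i+2(x_i-c)v_i+\delta_i(f_i+v_i)^2 ,$$
where all states are taken at time $kh$. The first term equals $\sum_jp_{ij}(\hat x_j-c)^2-(\hat x_i-c)^2-s_i[k]^2$. The second is at most $\rho_iQ_i^2$, by (5). The third is at most $3\varepsilon|x_i-c|Q_i$. The fourth is at most $\delta_is_i[k]^2+3\varepsilon Q_i^2$. Therefore the function
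$$W_i[k]=\frac{(x_i[k]-c)^2}{\delta_i}+\frac{1-\delta_i}2\,s_i[k-1]^2$$
satisfies

$$W_i[k+1]-W_i[k]\le\sum_jp_{ij}(\hat x_j-c)^2-(\hat x_i-c)^2-\Big(\frac\gamma2-3\varepsilon\Big)Q_i^2+3\varepsilon|x_i-c|Q_i .\tag{9}$$

Let $E_k=\min_c\sum_i\xi_iW_i[k]$, let $c_k$ be the minimizer, and put $Q^2=\sum_i\xi_iQ_i^2$. The definition of $\lambda$, (5) and $\lambda\le2$ give
$$\min_c\|x[k]-c\mathbf 1\|\le\frac{\|s[k]\|}{\sqrt{2\lambda}}+\frac{\|s[k-1]\|}2\le\frac Q{\sqrt\lambda}.$$
Hence $\|x[k]-c_k\mathbf 1\|\le Q\sqrt{\delta_{\max}/(\lambda\delta_{\min})}$. In particular, $E_k\le CQ^2$ for a constant $C$.

Sum (9) with weights $\xi_i$ and with $c=c_k$. The first two terms cancel because $\xi^TP=\xi^T$. By (8),
$$E_{k+1}-E_k\le-\gamma\Big(\frac12-\frac{3\sqrt2}{20}-\frac3{20}\Big)Q^2\le-\frac\gamma8Q^2 .$$
So $E_k$ decays geometrically, and so does $Q^2\le8E_k/\gamma$. By (5), each $x_i(t)$ converges exponentially. The limits agree because $E_k\to0$. $\square$

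### 4.2 Systems under a topology with a spanning tree

**Theorem 5.** *The conclusion of Theorem 4 holds under (8) for every digraph with a spanning tree.*

**Proof.** The root component evolves on its own. It is either a stationary agent or is covered by Theorem 4. Let $c$ be its limit. Treat the other components in topological order, and suppose that $\hat x_j[k]\to c$ geometrically for all outside neighbors $j$ of a component $S$. Put
$$E_k=\sum_{i\in S}\xi_iW_i[k],\qquad Q^2=\sum_{i\in S}\xi_iQ_i^2,\qquad D=\|\hat x[k]-c\mathbf 1\| .$$
By (5), $\|x[k]-c\mathbf 1\|\le D+Q/2$. Since $\xi^TP_S=(1-\lambda_S)\xi^T$, summing (9) gives
$$E_{k+1}-E_k\le-\lambda_SD^2+3\varepsilon DQ-\Big(\frac\gamma2-\frac{9\varepsilon}2\Big)Q^2+R_k .$$
Here $R_k=\sum_{i\in S,j\notin S}\xi_ip_{ij}(\hat x_j[k]-c)^2$ decays geometrically. Now use
$$3\varepsilon DQ\le\frac{\lambda_S}2D^2+\frac{9\varepsilon^2}{2\lambda_S}Q^2,\qquad\varepsilon\le\frac{\gamma\sqrt{\lambda_S}}{20},\qquad\lambda_S\le1 .$$
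This yields
$$E_{k+1}-E_k\le-\frac{\lambda_S}2D^2-\frac\gamma4Q^2+R_k .$$
Since $E_k\le C(D^2+Q^2)$ for a constant $C$, the sequence $E_k$ decays geometrically. Then so do $D$ and $Q$, and (5) completes the induction. $\square$

**Corollary 1.** *Fix the constants of Assumption 1. The infimum of $\varepsilon^*$ over all gains in $[\underline\delta,\bar\delta]$ and all digraphs with at most $n$ agents is*
$$n^{-(1/2+o(1))n}\quad\text{for digraphs with a spanning tree,}$$
$$n^{-(1/4+o(1))n}\quad\text{for strongly connected digraphs.}$$

**Proof.** Lemma 1 and Theorem 5 give lower bounds that are constant multiples of $n^{-1-n/2}$ and $n^{-1-n/4}$, respectively. For the upper bounds, apply Theorem 2 with $d$ an odd integer nearest to $n/\ln n$. Take $K=n-d-2$ in case (i) and $K=\lfloor n/2\rfloor-d-1$ in case (ii). In both cases $(16/(\sigma d))^{K/2}=n^{-(1/2+o(1))K}$. $\square$

**Remark 2.** For fixed $(\delta,\sigma)$, Theorems 1 and 4 show that $\varepsilon^*=\Theta(\sqrt\lambda)$ on the graphs of Theorem 1. In [1] it is proposed to handle a known delay bound by enlarging $h$. This still works for time-varying delays, but no value of $h$ works for all networks.

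## 5. Systems with a modified event-triggered condition

The loss of margin comes from the root mean square in (2). Put $\ell_i(y)=\sum_jp_{ij}|y_j-y_i|$, and consider instead the condition

$$|x_i[k]-\hat x_i[k-1]|>\rho_i\,\ell_i(\hat x[k-1]).\tag{10}$$

The proof below adapts the classical argument on extreme states [10,13].

**Theorem 6.** *Let $G$ contain a spanning tree. Suppose that $\rho_i\ge0$, $\gamma_i=1-\delta_i-2\rho_i>0$ and*
$$\frac\varepsilon{1-\varepsilon}<\frac{\gamma_i^2}{4(\delta_i+\rho_i)},\qquad i\in\mathcal I_n.\tag{11}$$
*Then system (1) with condition (10) reaches consensus for all delays in $[0,\varepsilon h]$. The same holds for any rule under which the absence of an event implies that (10) is false.*

**Proof.** Put $\beta_i=\gamma_i/2$ and $\kappa_i=1-\varepsilon+\varepsilon/\beta_i$. By (11), we can choose $\alpha_i\in(0,1)$ with
$$\beta_i+\delta_i\kappa_i<\alpha_i<1-\rho_i\Big(1+\frac{\kappa_i}{1-\varepsilon}\Big).$$
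Indeed, the right end exceeds the left end by at least $\beta_i-(\delta_i+\rho_i)\varepsilon/(\beta_i(1-\varepsilon))>0$.

For a number $M$, write $y_i=M-x_i$ and $\hat y_i=M-\hat x_i$. Call $M$ a *ceiling* at time $k\ge1$ if, for all $i$,

$$\hat y_i[k-1]\ge0,\qquad\hat y_i[k]\ge\beta_i\hat y_i[k-1],\qquad y_i[k]\ge\alpha_i\hat y_i[k].\tag{12}$$

The least ceiling $M_k$ is the maximum of $3n$ linear functions of $(x[k],\hat x[k],\hat x[k-1])$. It bounds all entries of these vectors from above. Replacing $x$ by $-x$ defines a greatest floor $m_k$.

Let $M$ be a ceiling at time $k$, and put $A_i[k]=\sum_jp_{ij}\hat y_j[k]\ge0$. By (4) and (12),

$$y_i[k+1]\ge y_i[k]+\delta_i\big((1-\varepsilon)A_i[k]-\kappa_i\hat y_i[k]\big).\tag{13}$$

There are three cases.

- Agent $i$ has an event at time $k+1$. Then $\hat y_i[k+1]=y_i[k+1]\ge(\alpha_i-\delta_i\kappa_i)\hat y_i[k]$.
- It has no event, and $(1-\varepsilon)A_i[k]>\kappa_i\hat y_i[k]$. Then $\hat y_i[k+1]=\hat y_i[k]$ and $y_i[k+1]>y_i[k]$.
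- It has no event, and $(1-\varepsilon)A_i[k]\le\kappa_i\hat y_i[k]$. Then $\hat y_i[k+1]=\hat y_i[k]$. Since $\ell_i\le A_i+\hat y_i$, the failure of (10) gives $y_i[k+1]\ge\big(1-\rho_i(1+\frac{\kappa_i}{1-\varepsilon})\big)\hat y_i[k]$.

In each case (12) holds at time $k+1$. Moreover, all three inequalities for agent $i$ are strict if $\hat y_i[k]>0$. Thus $M_k$ decreases to a limit $M$. By symmetry, $m_k$ increases to a limit $m\le M$.

Suppose that $m<M$. By a diagonal argument, choose time shifts tending to infinity along which the states, the numbers $\theta_{ij}$ and the event indicators converge at every index. The limit satisfies (4), and at each step each agent either resets or keeps its broadcast state with (10) false. Its least ceiling is constantly $M$, and its greatest floor is constantly $m$. We work with this limit from now on.

After possibly replacing $x$ by $-x$, a root $i_0$ of the spanning tree has $\hat y_{i_0}[1]>0$. By (12), a positive value of $\hat y_i$ stays positive. Suppose that agent $i$ has a neighbor $j$ with $\hat y_j$ eventually positive, but that $\hat y_i[k]=0$ for all $k\ge1$. By (13), the bounded sequence $y_i[k]$ is then nondecreasing and eventually positive, and $A_i[k]\to0$. However, with or without an event, $y_i[k+1]\le\rho_iA_i[k]$. This is a contradiction.

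Positivity therefore spreads along the spanning tree, and at some time all $\hat y_i$ are positive. One step later all inequalities (12) are strict, so the least ceiling is smaller than $M$. This contradiction gives $m=M$. Hence $x[k]$ and $\hat x[k]$ converge to $M\mathbf 1$ in the original system. By (1), so does $x(t)$. $\square$

**Remark 3.** For any admissible parameters, (11) gives a positive network-independent margin. Any prescribed $\varepsilon<1$ is allowed when $\delta_i$ and $\rho_i$ are small enough. The case $\rho_i=0$ is time-triggered sampling, so the instability in Section 3 is caused by the event rule. The threshold (10) is never larger than (2), and it may produce more events.

**Remark 4.** Since $s_i\le\sqrt{d_i}\,\ell_i$, Theorem 6 also applies to the original condition (2), with $\rho_i$ replaced by $\rho_i\sqrt{d_i}$. Under Assumption 1, consider the infimum of $\varepsilon^*$ over all gains and all digraphs with a spanning tree and in-degrees at most $d$. It is positive if $d<(1-\bar\delta)^2/\sigma$. By Theorem 3, it is zero if $d\ge32/\sigma+1$. The critical degree is therefore of order $1/\sigma$.

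## 6. Numerical example

**Example 1.** Take $\sigma=1/5$ and gains close to $1/4$, two values used in the simulation of [1], and let $N=8$. Condition (ii) of Lemma 3 becomes $61.25<s_i^2/\psi_i^2<80$.

Use the digraph and the vector $\phi$ of Theorem 3 with $d=488$ and $K=40$. There are $570$ agents, and $p=1/244$. Choose $y_k=122^{-k}$ for $1\le k\le41$. Then $p/y_1^2=61$ and $p^k/y_k=2^{-k}$. Formula (7) gives the following values, each with an error below $10^{-2}$.

| agents | $s_i^2/\psi_i^2$ |
|---|---|
| $w_1^\pm$ | $61.75$ |
| $w_k^\pm$, $2\le k\le40$ | $62+243\cdot4^{-k}$, at most $77.19$ |
| members of $B_\pm$ | $63$ |

All of them lie in the required interval. At $w_{40}^+$ we have $\tilde\phi_i/\tilde\psi_i=2^{-39}$.

By Lemma 3, there are gains within $10^{-12}$ of $1/4$ for which a periodic delay of at most $2^{-35}h<3\times10^{-11}h$, at this one agent, causes divergence. By [1], the same system reaches consensus under every common constant delay up to $0.29h$. By Theorem 6, if (2) is replaced by (10), it reaches consensus under all time-varying link delays up to $0.04h$.

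## 7. Conclusion

We have determined the worst-case order of the time-varying delay margin of the algorithm in [1]. For fixed parameters, it is the square root of the spectral gap. Under Assumption 1, the worst margin of $n$ agents is $n^{-(1/2+o(1))n}$ sampling periods for topologies with a spanning tree, and $n^{-(1/4+o(1))n}$ for strongly connected topologies. A mean absolute threshold removes the dependence on the network. It remains open to find the exact critical degree in Remark 4, the worst margin of undirected graphs in terms of $n$, and whether Corollary 1 holds for every prescribed common gain.

## References

[1] K. Liu, Z. Ji, X. Zhang. Event-triggered consensus of multi-agent systems under directed topology based on periodic sampled-data. arXiv:1812.09476, 2018.

[2] D. V. Dimarogonas, E. Frazzoli, K. H. Johansson. Distributed event-triggered control for multi-agent systems. *IEEE Trans. Automat. Control* 57, 2012.

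[3] X. Meng, T. Chen. Event based agreement protocols for multi-agent networks. *Automatica* 49, 2013.

[4] C. Nowzari, J. Cortés. Distributed event-triggered coordination for average consensus on weight-balanced digraphs. *Automatica* 68, 2016.

[5] C. Nowzari, E. Garcia, J. Cortés. Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica* 105, 2019.

[6] X. Meng, L. Xie, Y. C. Soh. Asynchronous periodic event-triggered consensus for multi-agent systems. *Automatica* 84, 2017.

[7] E. Garcia, Y. Cao, D. W. Casbeer. Decentralized event-triggered consensus over unreliable communication networks. arXiv:1511.07526, 2015.

[8] F. Xiao, Y. Shi, W. Ren. Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays. arXiv:1710.02014, 2017.

[9] K. J. A. Scheres, V. S. Dolk, M. S. Chong, R. Postoyan, W. P. M. H. Heemels. Distributed periodic event-triggered control of nonlinear multi-agent systems. arXiv:2202.06282, 2022.

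[10] J. N. Tsitsiklis, D. P. Bertsekas, M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Trans. Automat. Control* 31, 1986.

[11] A. V. Proskurnikov, G. Calafiore. New results on delay robustness of consensus algorithms. arXiv:2009.02714, 2020.

[12] G. Barkai, I.-C. Morărescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

[13] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automat. Control* 50, 2005.
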